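# Continuous Actions, Many Contexts: The Price of Adaptivity Is Local

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with continuous actions, not knowing the right bandwidth or smoothness costs a polynomial factor in regret. Existing contextual algorithms multiply this price by the complexity of the policy class. We show that for nonparametric benchmarks it is paid only once. With $S$ regions of contexts and $K$ effective actions, both unknown, the optimal regret against an oblivious adversary is $\sqrt{TSK}+TK/B+B$ up to logarithms, where $B$ indexes the Pareto frontier. Against an adaptive adversary the middle term must be $TSK/B$. With $p$-dimensional contexts and $d$-dimensional actions, one algorithm can be minimax optimal for every Hölder exponent if and only if $p\ge d$. A single context dimension already makes adapting to the Lipschitz constant free. The upper bounds follow from a black-box model selection theorem.

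## 1 Introduction

In a contextual bandit problem, a learner sees a context, picks an action, and is told the loss of that action alone. When the actions form a continuum, the learner must also decide how finely to search them. The right resolution depends on the losses, so it is rarely known in advance.

The prevailing view is that this ignorance is expensive. Without contexts, no algorithm is optimal for two Hölder exponents at once (Locatelli and Carpentier, 2018; Hadiji, 2019). Krishnamurthy, Langford, Slivkins and Zhang (2020) identified the same obstruction for their *smoothed regret*. On the unit interval, regret $\sqrt{T/h}$ is achievable for a known bandwidth $h$, but it degrades to $\sqrt T/h$ when $h$ is unknown. Their contextual guarantees lose the same factor.

However, these lower bounds all use a single context. With many contexts, the learner could search finely in a few of them and be frugal in the rest. This raises the question:

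> *What does it cost to adapt to an unknown action resolution when there are many contexts?*

We answer this question up to logarithmic factors for nonparametric benchmarks. The price of adaptivity equals the price in the non-contextual problem, and it is *added* to the tuned contextual rate. The tuned rate grows with the richness of the contexts and the price does not. Hence the price often disappears.

| Type | Unknown | Regret | Status | Sec. |
|---|---|---|---|---|
| Smoothed | nothing | $\sqrt{TSK}$ | Known | 3 |
| Smoothed, oblivious adversary | $S,K$ | $\sqrt{TSK}+TK/B+B$ | New, tight | 4.1 |
| Smoothed, adaptive adversary | $S,K$ | $TSK/B+B$ | New lower bound | 4.2 |
| Hölder | $\gamma,\alpha$ | $T^{1-\frac1{u+v+2}}+TB^{-\frac1{v+1}}+B$ | New, tight | 5.1 |
| Lipschitz, $p\ge1$ | $L$ | $T^{\frac{p+d+1}{p+d+2}}L^{\frac{p+d}{p+d+2}}$ | New, equals tuned rate | 5.2 |
| Zooming | $\gamma,\alpha,z$ | $T^{1-\frac1{u+z+2}}+TB^{-\frac1{z+1}}+B$ | New upper bound | 5.3 |

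*Table 1.* Results up to logarithms. The parameter $B$ selects a point on the Pareto frontier. The exponents $\gamma$ and $\alpha$ measure smoothness in the context and in the action, $u=p/\gamma$, $v=d/\alpha$, and $z\le v$ is a per-context zooming dimension.

Our contributions are:

1. We determine which smoothed regret bounds can hold for all bandwidths and context resolutions at once. The upper bound needs no continuity assumption and lets the bandwidth vary with the context.
2. We characterize the families of Hölder classes over which one algorithm can be minimax optimal. For a common exponent in contexts and actions, the range $(0,\bar\alpha]$ has this property exactly when $\bar\alpha(d-p)\le p(p+d)$.
3. We prove that the improvement is impossible against an adaptive adversary.
4. We give a black-box alternative to Corral (Agarwal et al., 2017) whose overhead depends on the complexity of the hardest single region, rather than on the total complexity.

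The bounds are in expectation and carry large powers of $\log T$. They settle the polynomial rates and do not yet give a practical method.

**Our techniques.** Suppose a benchmark with $K$ effective actions beats the learner by $\epsilon$ per round. Then for some $\Delta$ it wins by $\Delta$ on roughly an $\epsilon/\Delta$ fraction of the regions. Searching one region for an improvement of $\Delta$ costs regret $K/\Delta$. Searching $\Delta/\epsilon$ random regions therefore costs $K/\epsilon$, however many regions there are.

With adversarial losses, detecting an improvement is not enough, since it may vanish once found. We therefore widen the search only after collecting enough gain to pay for it. This recovers a small fraction of the benchmark's advantage. A boosting argument recovers the rest.

**Roadmap.** Section 3 gives the definitions. Sections 4 and 5 state the results for smoothed regret and for smooth losses. Section 6 presents the general theorem and the algorithm. Sections 7 and 8 prove the upper bounds, and Section 9 proves the lower bounds.

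## 2 Related work

For known smoothness, optimal rates with continuous actions are due to Kleinberg (2004) without contexts, and to Lu et al. (2010) and Slivkins (2014) with contexts. Akhavan et al. (2024) convert non-contextual algorithms into contextual ones. Cesa-Bianchi et al. (2017) study adversarial losses and Lipschitz policies.

For unknown smoothness, Bubeck et al. (2011) and Locatelli and Carpentier (2018) obtain positive results from side information. Hadiji (2019) determines the non-contextual Pareto frontier, which is the case $p=0$ of ours. Krishnamurthy et al. (2020) and Zhu and Mineiro (2022) adapt to the bandwidth in contextual problems by corralling. For the benchmarks studied here, that approach yields the term $TSK/B$. Marinov and Zimmert (2021) show that model selection over general policy classes has an unavoidable cost, so some structure in the benchmark is needed.

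With finitely many arms, Gur et al. (2022) show that adapting to smoothness in the context can be impossible, and they restore adaptivity under self-similarity; see also Ma and Cai (2026). The lower bounds of Gur et al. concern the faster rates available under a margin condition on the context distribution, which we do not impose.

Several of our tools come from non-stationary bandits. Auer et al. (2019) and Wei and Luo (2021) use randomly scheduled local tests. Qian and Wei (2026) pay for exploration with negative regret. Closest in technique is Zhang (2026), who adapts to an unknown number of switches against an oblivious adversary. That algorithm collects credit from interval subroutines and doubles its learning rate when the credit is large. There the number of arms is known. Here the local complexity is itself unknown, and this is what creates a price.

Our local test is a betting scheme in the spirit of algorithms with small regret to a designated baseline (Even-Dar et al., 2008; Sani et al., 2014; Lattimore, 2015). Our stacking of weak learners follows the pattern of online boosting (Beygelzimer et al., 2015; Brukhim and Hazan, 2021).

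## 3 Piecewise smoothed regret

The context space is $\mathcal X=[0,1]^p$ and the action space is $\mathcal A=[0,1]^d$, both with the sup norm. Here $p\ge0$ and $d\ge1$ are fixed, and the horizon $T$ is known. In round $t$ the learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)\in[0,1]$. All functions are measurable.

An *oblivious instance* fixes in advance the contexts and the laws of independent random loss functions $\ell_1,\dots,\ell_T$. This includes every deterministic loss sequence. We write $\lambda_t(a)=\mathbb E\,\ell_t(a)$, and $\lambda_t(\mu)=\int\lambda_t\,d\mu$ for a distribution $\mu$. In a *stochastic instance* the pairs $(x_t,\ell_t)$ are i.i.d. Conditioning on the contexts makes it oblivious.

Following Krishnamurthy et al. (2020), $\mathtt{Smooth}_h(a)$ is the uniform distribution on the actions within distance $h\in(0,1]$ of $a$. Its density is at most $h^{-d}$, which serves as the effective number of actions.

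**Key new definitions.** A *patchwork* $\xi$ is a partition of $\mathcal X$ into dyadic boxes with sides at least $1/T$, together with an action $a_Q$ and a bandwidth $h_Q$ for each box $Q$. It maps $x\in Q$ to $\xi(x)=\mathtt{Smooth}_{h_Q}(a_Q)$. Its *total* and *local* complexities are

$$K_\Sigma(\xi)=\sum_Q h_Q^{-d},\qquad K_{\max}(\xi)=\max_Q h_Q^{-d}.$$

The regret against $\xi$ is

$$\mathtt{Regret}(T,\xi)=\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\lambda_t(\xi(x_t))\big),$$

and the regret against a class is the supremum over its members.

For dyadic $r$, let $\Pi_{r,h}$ consist of all maps that assign one $h$-smoothed action to each dyadic cube of side $r$. We abbreviate $S=r^{-p}$ and $K=h^{-d}$. If $r$ and $h$ are known, running EXP4 in each cube gives regret $\tilde O(\sqrt{TSK})$.

**Additional notation.** The symbol $\tilde O$ hides powers of $\log T$. Hidden constants may depend on the dimensions and on smoothness exponents. We set $\Lambda=\lceil\log_2T\rceil$ and $x_+=\max\{x,0\}$.

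## 4 Smoothed regret guarantees

### 4.1 One algorithm for all bandwidths and resolutions

**Theorem 1.** *For each $B\in[1,T]$ there is an algorithm such that, for every oblivious instance and every patchwork $\xi$,*

$$\mathtt{Regret}(T,\xi)\le\tilde O\Big(\sqrt{T\,K_\Sigma(\xi)}+\frac{T\,K_{\max}(\xi)}{B}+B\Big).$$

*In particular, $\mathtt{Regret}(T,\Pi_{r,h})\le\tilde O(\sqrt{TSK}+TK/B+B)$ for all $r$ and $h$ simultaneously.*

Up to logarithms, every algorithm is dominated by one of these.

**Theorem 2.** *Fix any algorithm. For dyadic $r\le1$ and $h\le1/8$, let $R(r,h)$ be its worst-case regret against $\Pi_{r,h}$ over stochastic instances. Let $B=\inf_{r,h}R(r,h)$. Then for all such $r,h$,*

$$R(r,h)\ge\Omega\Big(\min\Big\{T,\ \sqrt{TSK}+\frac{TK}{B}+B\Big\}\Big).$$

**Remarks.** The choice $B=\sqrt T$ uses no information about the problem and gives $\tilde O(\sqrt{TSK}+K\sqrt T)$. This is the tuned rate whenever $K\le S$. For example, if $p=d=1$ and $r=h$, the tuned rate and our adaptive rate are both $\sqrt T/h$. Corralling with the same $B$ gives $\sqrt T/h^2$.

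If $r$ is known and only $h$ is unknown, one can take $B=\sqrt{TS}$. Adaptation is then free for all $K\le S^2$.

**The algorithm.** The basic unit is a *probe*. It lives in one region and bets that a copy of EXP4 beats a given baseline. A *survey* places probes in a few random regions and doubles their number whenever the winnings cover the expense. Finally, a *stack* runs many surveys, each using the previous one as its baseline. Section 6 gives the details.

### 4.2 Adaptive adversaries

An adaptive adversary chooses the law of $\ell_t$ as a function of the history. Regret is defined as before, with $\lambda_t$ the conditional mean.

**Theorem 3.** *Let the contexts be i.i.d. uniform. Suppose an algorithm has $\mathtt{Regret}(T,\Pi_{1,1/4})\le B$ against every adaptive adversary. Then for all dyadic $r\le1$ and $h\le1/8$, some adaptive adversary forces*

$$\mathtt{Regret}(T,\Pi_{r,h})\ge\Omega\big(\min\{T,\ TSK/B\}\big).$$

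So the bound obtained by corralling is the right one for adaptive adversaries. No method whose guarantee extends to them can give Theorem 1.

## 5 Hölder and Lipschitz regret guarantees

In this section $\lambda_t(a)=f(x_t,a)$ for an unknown continuous $f:\mathcal X\times\mathcal A\to[0,1]$. Regret is measured against $f^\star(x)=\min_af(x,a)$. The upper bounds hold for any fixed context sequence, and the lower bounds hold for stochastic instances.

Let $\gamma,\alpha>0$ and $L\ge1$. We write $f\in\mathcal H(\gamma,\alpha,L)$ if the following holds on every product of a context cube of side $r$ and an action cube of side $h$: the function $f$ is uniformly within $L(r^\gamma+h^\alpha)$ of a polynomial of degree less than $\gamma$ in $x$ and less than $\alpha$ in $a$.

For $\gamma,\alpha\le1$ this is the usual Hölder condition, up to a factor of two in $L$. For $\gamma=\alpha$, Taylor's theorem shows that the class contains the usual Hölder ball of radius proportional to $L$. Throughout, $u=p/\gamma$ and $v=d/\alpha$.

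### 5.1 Optimal adaptivity to the exponents

**Theorem 4.** *(a) For each $B\in[1,T]$ there is one algorithm whose regret on every class $\mathcal H(\gamma,\alpha,L)$ is*

$$\tilde O\Big(\inf_{r,h\in(0,1]}\Big\{TL(r^\gamma+h^\alpha)+\sqrt{Tr^{-p}h^{-d}}+\frac{Th^{-d}}B\Big\}+B\Big).\tag{1}$$

*For $L=1$ this is $\tilde O\big(T^{1-\frac1{u+v+2}}+TB^{-\frac1{v+1}}+B\big)$.*

*(b) Every algorithm has worst-case regret $\Omega\big(\min\{T,\ T^{1-\frac1{u+v+2}}L^{\frac{u+v}{u+v+2}}\}\big)$ on $\mathcal H(\gamma,\alpha,L)$.*

*(c) If an algorithm has worst-case regret at most $B\ge1$ on some class $\mathcal H(\gamma_0,\alpha_0,1)$, then it has worst-case regret $\Omega(TB^{-\frac1{v+1}})$ on $\mathcal H(\gamma,\alpha,1)$.*

Call a set $\mathcal S$ of pairs $(\gamma,\alpha)$ *freely adaptable* if one algorithm attains the minimax rate $\tilde O(T^{1-1/(u+v+2)})$ on $\mathcal H(\gamma,\alpha,1)$ for every pair in $\mathcal S$.

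**Corollary 5.** *A set $\mathcal S$ is freely adaptable if and only if*

$$\sup_{\mathcal S}\frac{v+1}{u+v+2}\ \le\ \inf_{\mathcal S}\frac{u+v+1}{u+v+2}.\tag{2}$$

*In particular, for $\gamma=\alpha$:*

- *the range $(0,\infty)$ is freely adaptable if and only if $p\ge d$;*
- *the range $(0,\bar\alpha]$ is freely adaptable if and only if $\bar\alpha(d-p)\le p(p+d)$.*

*Proof.* If (2) holds, use Theorem 4(a) with $\log_TB$ equal to its right side. If (2) fails, some pair in $\mathcal S$ has a minimax exponent $\theta_0$ smaller than the value of $(v+1)/(u+v+2)$ at a second pair. By Theorem 4(c), optimality at the first pair forces an exponent of at least $1-\theta_0/(v+1)>1-1/(u+v+2)$ at the second.

For $\gamma=\alpha$, the two ratios in (2) are $\frac{d+\alpha}{p+d+2\alpha}$ and $\frac{p+d+\alpha}{p+d+2\alpha}$. The second decreases to $1/2$ as $\alpha$ grows. The first is at most $1/2$ if $p\ge d$, and otherwise decreases from $d/(p+d)>1/2$. Finally, $\frac d{p+d}\le\frac{p+d+\bar\alpha}{p+d+2\bar\alpha}$ rearranges to the stated condition. ∎

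**Remarks.** For $p=0$ no range $(0,\bar\alpha]$ is freely adaptable, in agreement with Locatelli and Carpentier (2018). For $p\ge1$ the whole range $(0,p]$ is freely adaptable, whatever the action dimension. No self-similarity or side information is needed.

### 5.2 Lipschitz-adaptivity is free

**Corollary 6.** *Let $p\ge1$. One algorithm has regret $\tilde O\big(T^{\frac{p+d+1}{p+d+2}}L^{\frac{p+d}{p+d+2}}\big)$ on $\mathcal H(1,1,L)$ for all $L\ge1$ simultaneously.*

*Proof.* Put $D=p+d$, $B=T^{\frac{D+1}{D+2}}$, and $r=h=(TL^2)^{-1/(D+2)}$. The claimed rate equals $TLh=\sqrt{Th^{-D}}$ and is at least $B$. We may assume $h^{-D}\le T$, since regret is at most $T$. Then

$$\frac{Th^{-d}/B}{\sqrt{Th^{-D}}}=\frac{\sqrt T\,h^{-(d-p)/2}}{B}\le\frac{\max\{T^{1/2},T^{d/D}\}}B\le1,$$

because $d/D\le1-1/D$. Now apply (1). ∎

For $p=0$ the corresponding statement is false (Krishnamurthy et al., 2020).

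### 5.3 Zooming without the metric

Say that $f\in\mathcal H(\gamma,\alpha,L)$ has *per-context zooming dimension* $z\in[0,v]$ if, for all $x$ and $\epsilon>0$, the set $\{a:f(x,a)\le f^\star(x)+\epsilon\}$ has volume at most $L\epsilon^{v-z}$.

**Theorem 7.** *The algorithm in Theorem 4(a) can be chosen so that, whenever $\gamma,\alpha\le1$ and $f$ has per-context zooming dimension $z$, its regret is also*

$$\tilde O\big(T^{1-\frac1{u+z+2}}+TB^{-\frac1{z+1}}+B\big).$$

*Here the hidden constant may depend on $L$.*

The first term is the rate that contextual zooming (Slivkins, 2014) guarantees on this class when it is given the metric. With $B=\sqrt T$ we attain it without the metric whenever $z\le u$.

## 6 Our results in a general setup

### 6.1 General setup

Now let $\mathcal X$ and $\mathcal A$ be arbitrary. A *base algorithm* maps its own history and the current context to a distribution over actions. We may sample from this distribution without extending the history.

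A *model* consists of a finite partition of $\mathcal X$ into *cells*, a base algorithm, and a number $C\ge1$, its claimed complexity. Given an oblivious instance, a *benchmark* is any deterministic sequence $c_1,\dots,c_T\in[0,2]$.

**Definition.** A model *fits* the benchmark on a cell $Q$ if the following holds. Hand some of the rounds with $x_t\in Q$ to a fresh copy of the base algorithm, deciding on each round from the past and from independent randomness. For every such rule, with probability at least $1-T^{-4}$,

$$\sum_{\text{first $n$ rounds handed over}}\big(\ell_t(a_t)-c_t\big)\le\sqrt{Cn}\qquad\text{for all }n.\tag{3}$$

A *cover* of the benchmark is a partition of $\mathcal X$ in which each part is assigned to a model that has it as a cell and fits on it. Let $C_\Sigma$ and $C_{\max}$ be the sum and the maximum of the claimed complexities over the parts.

**Theorem 8.** *Given $M$ models and $B\in[1,T]$, the algorithm $\mathtt{Stack}$ satisfies*

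$$\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-c_t\big)\le O(M^2\Lambda^8)\cdot\Big(\sqrt{TC_\Sigma}+\frac{TC_{\max}}B+B\Big)$$

*for every oblivious instance, every benchmark, and every cover of that benchmark.*

**Remarks.** The partitions need not be nested, and nothing is assumed about a model where it does not fit. With one cell, the bound has the same form as that of Corral. With time as the context, dyadic intervals as cells, $K$ arms and $B=\sqrt{KT}$, it recovers the switching regret bound of Zhang (2026) with worse logarithmic factors.

### 6.2 The algorithm

We may assume $T\ge256$. Discard the models with $C>T$, since the bound is trivial for covers that use them. Round every other $C$ up to a power of two in $[256,2^\Lambda]$. This affects only constants.

The first two procedures receive a *baseline* distribution $b_t$ over actions in each round that they serve.

**Algorithm 1: $\mathtt{Probe}$.** The inputs are a model with complexity $C$ and a power of two $\Gamma\in[C,2^\Lambda]$. Set $\eta=C/\Gamma$ and start with *wealth* $W=C$. Create one copy of the base algorithm for each power of two in $[C,\Gamma]$. In each round:

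1. Let $U$ be the power of two with $U\le W<2U$. Let $\sigma_t$ be the action distribution of copy $U$.
2. Choose one of three moves.
   - With probability $W/(2\Gamma)$, play $a_t\sim b_t$ and set $Z=\ell_t(a_t)$.
   - With probability $W/(2\Gamma)$, play $a_t\sim\sigma_t$ and set $Z=-\ell_t(a_t)$. An independent coin of bias $U/W$, tossed beforehand, decides whether this round is handed to copy $U$.
   - Otherwise play $a_t\sim b_t$ and set $Z=0$.
3. Set $W^+=W+Z+\eta$. Pay out the *dividend* $y_t=(W^+-\Gamma)_+$. The new wealth $W'$ is $W^+$ clipped to $[C,\Gamma]$.

**Algorithm 2: $\mathtt{Survey}$.** A *type* is a model together with an admissible $\Gamma$. There are at most $M\Lambda$ types. At the start, select each type with probability $1/(M\Lambda)$. If none is selected, always follow the baseline. Otherwise run stages $k=0,1,\dots$, where $B_k=2^kB$:

1. Mark each cell independently with probability $\rho_k=\min\{1,B_k/(\eta T)\}$. Give each marked cell a fresh probe.
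2. If $x_t$ lies in a marked cell, let its probe act. Otherwise follow the baseline.
3. End the stage once its total dividends reach $8B_k$.

**Algorithm 3: $\mathtt{Stack}$.** Set

$$\omega=\frac1{128M\Lambda^2},\qquad J=\frac{2\Lambda}\omega,\qquad q_j=\frac\omega2\Big(1-\frac\omega2\Big)^{J-j}.$$

Create $J$ independent surveys. In round $t$:

1. Let $\mu_t^0$ be an arbitrary fixed distribution. For $j=1,\dots,J$, let $\mu_t^j$ be the distribution with which survey $j$, in its current state, would act on $x_t$ with baseline $\mu_t^{j-1}$.
2. Draw an independent *label* $j_t$. It equals $j\in\{1,\dots,J\}$ with probability $q_j$, and $0$ otherwise.
3. If $j_t\ge1$, survey $j_t$ plays the round, and no other survey is updated. If $j_t=0$, play from $\mu_t^0$.

## 7 Analysis: the general theorem

Fix an oblivious instance and a benchmark. In Sections 7.1 and 7.2, the procedure serves a fixed set of rounds and the baselines are deterministic. Let $\mu_t$ be its action distribution given its state. Define the benchmark's *advantage* and the procedure's *gain* by

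$$g_t=\lambda_t(b_t)-c_t\le1,\qquad \mathtt{Gain}=\sum_t\big(\lambda_t(b_t)-\lambda_t(\mu_t)\big).$$

Sums run over the rounds served. The symbol $\mathbb E_t$ denotes expectation given the past.

### 7.1 One probe

**Lemma 9.** *(a) In every round, $\lambda_t(b_t)-\lambda_t(\mu_t)\ge\mathbb E_t[y_t+W'-W]-2\eta$.*

*(b) If the probe serves a cell on which its model fits, then with probability at least $1-T^{-3}$,*

$$\sum_{t\le\tau}y_t\ge\frac12\sum_{t\le\tau}g_t-5\Lambda\Gamma\qquad\text{for all }\tau.$$

*Proof.* (a) We have

$$\mathbb E_tZ=\frac W{2\Gamma}\big(\lambda_t(b_t)-\lambda_t(\sigma_t)\big)=\lambda_t(b_t)-\lambda_t(\mu_t).$$

Also $Z=y_t+W'-W-\eta-e$, where $e=(C-W^+)_+\le1$. The event $e>0$ requires $W<C+1$ and the second move. So $\mathbb E_te\le(C+1)/(2\Gamma)\le\eta$.

(b) Let $F_t$ indicate that the round is handed to a copy, so that $\mathbb E_tF_t=U/(2\Gamma)$. Define

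$$D_t=F_t\Big(\frac{\ell_t(a_t)-c_t}U-\frac C{4U^2}\Big),\qquad V_t=\frac ZW-\frac{Z^2}{W^2}+D_t.$$

In $\mathbb E_tV_t$, the two terms containing $\lambda_t(\sigma_t)$ cancel. Using $U>W/2$, we get

$$\mathbb E_tV_t\ge\frac{g_t}{2\Gamma}-\frac{1+C/4}{\Gamma W}.$$

Since $256\le C\le U$, we have $|V_t|\le6/W\le1$. Moreover $V_t=0$ on the third move, so $\mathbb E_tV_t^2\le36/(\Gamma W)$. The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives

$$\mathbb E_te^{-V_t}\le\exp\Big(-\frac{g_t}{2\Gamma}+\frac{37+C/4}{\Gamma W}\Big)\le\exp\Big(-\frac{g_t}{2\Gamma}+\frac\eta{2W}\Big).$$

By Ville's inequality, with probability at least $1-T^{-4}$, for all $\tau$,

$$\sum_{t\le\tau}\Big(V_t+\frac\eta{2W_t}\Big)\ge\frac1{2\Gamma}\sum_{t\le\tau}g_t-4\ln T.\tag{4}$$

There are at most $\Lambda$ copies. With probability at least $1-\Lambda T^{-4}$ they all satisfy (3). A copy that has received $n$ rounds then contributes at most $\sqrt{Cn}/U-Cn/(4U^2)\le1$ to the sum of the $D_t$. Hence

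$$\sum_{t\le\tau}D_t\le\Lambda.\tag{5}$$

Finally, the clipping rule gives $\ln W'+y_t/\Gamma\ge\ln W^+$, and

$$\ln\frac{W^+}W=\ln\Big(1+\frac ZW\Big)+\ln\frac{W^+}{W+Z}\ge\frac ZW-\frac{Z^2}{W^2}+\frac\eta{W^+}\ge V_t-D_t+\frac\eta{2W}.$$

Summing over rounds and applying (4) and (5),

$$\ln\frac\Gamma C+\frac1\Gamma\sum_{t\le\tau}y_t\ge\frac1{2\Gamma}\sum_{t\le\tau}g_t-4\ln T-\Lambda.$$

The claim follows from $\ln(\Gamma/C)+4\ln T+\Lambda\le5\Lambda$ and $(\Lambda+1)T^{-4}\le T^{-3}$. ∎

### 7.2 One survey

For a cell $Q$, let $G_Q(\tau)$ be the sum of $g_t$ over served rounds $t\le\tau$ with $x_t\in Q$.

**Lemma 10.** *Condition on the survey's type, and put $A=40\Lambda^2\Gamma$. Then $\mathbb E\,\mathtt{Gain}\ge-2B$. If there are $s\ge1$ cells on which the model fits and $G_Q(T)\ge A$, then*

$$\mathbb E\,\mathtt{Gain}\ge\frac{sA}{64\Lambda}-2\sqrt{\Lambda sCT}-\frac{40\Lambda^3CT}B-6B.$$

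*Proof.* **Completed stages pay for exploration.** Let $N$ be the number of completed stages. The marks of stage $k$ are independent of the event $N\ge k$. So, given that stage $k$ begins, its probes serve at most $\rho_kT\le B_k/\eta$ rounds in expectation.

A probe starts at the minimum wealth, so its wealth increments have a nonnegative sum. Lemma 9(a) therefore gives

$$\mathbb E\,\mathtt{Gain}\ge\mathbb E\Big[8\sum_{k<N}B_k-2\sum_{k\le N}B_k\Big]=4\,\mathbb E B_N-6B.\tag{6}$$

This proves the first claim.

**A large advantage completes many stages.** For each of the $s$ given cells, define

$$H_Q(t)=\min\Big\{A,\ \max_{0\le t'\le t}G_Q(t')\Big\},\qquad H(t)=\sum_QH_Q(t).$$

The function $H$ is deterministic. It increases from $0$ to $sA\le T$, in steps of at most one. Put

$$\Theta=\frac{sA}{2\Lambda}=20s\Lambda\Gamma,\qquad\Theta_0=\sqrt{1280\Lambda sCT}+\frac{1280\Lambda^3CT}B.$$

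It suffices to prove $\mathbb E\,\mathtt{Gain}\ge(\Theta-\Theta_0)/32-6B$. By (6) we may assume $\Theta\ge\Theta_0$. Then $\eta T=20\Lambda sCT/\Theta\le\Theta/64$.

Consider a stage $k$ with $B_k\le\Theta/64$ that begins after a round $t_0$ with $H(t_0)\le sA-\Theta$. Condition on the history through $t_0$. Let $t_1$ be the first round with $H(t_1)\ge H(t_0)+\Theta$, so that $H(t_1)\le H(t_0)+2\Theta$. We show that the stage ends by round $t_1$ with probability at least $1-2T^{-2}$.

Imagine that its probes keep running through round $t_1$. If $H_Q(t_1)>H_Q(t_0)$, then $H_Q(t_0)\ge G_Q(t_0)$, and some $t\in(t_0,t_1]$ has $G_Q(t)\ge H_Q(t_1)$. Apply Lemma 9(b) at this $t$, and recall that dividends are nonnegative. With probability at least $1-T^{-2}$, the dividends through round $t_1$ are at least $X/2$, where

$$X=\sum_{Q\text{ marked}}\big(H_Q(t_1)-H_Q(t_0)-10\Lambda\Gamma\big)_+$$

and the sum is restricted to the $s$ given cells.

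The variable $X$ is a sum of independent terms in $[0,A]$, and $\mathbb EX\ge\rho_k(\Theta-10s\Lambda\Gamma)=\rho_k\Theta/2$. If $\rho_k=1$, it is deterministic. Otherwise $\rho_k\ge B\Gamma/(CT)$, and the Chernoff bound gives

$$\Pr\Big[X<\frac{\rho_k\Theta}4\Big]\le\exp\Big(-\frac{\rho_k\Theta}{16A}\Big)\le\exp\Big(-\frac{B\Theta}{640\Lambda^2CT}\Big)\le T^{-2}.$$

Outside these failure events, the dividends are at least $\rho_k\Theta/8$. This is at least $8B_k$, because $\Theta\ge64\max\{B_k,\eta T\}$. So the stage ends by round $t_1$.

Every stage with $B_k\le\Theta/64$ has $k\le\Lambda-1$. If no earlier stage has failed, it begins with $H\le2k\Theta\le sA-\Theta$, so the argument applies to it. Thus all these stages are completed with probability at least $1-2\Lambda T^{-2}\ge1/2$. In that event $B_N>\Theta/64$, and (6) gives $\mathbb E\,\mathtt{Gain}\ge\Theta/32-6B$. ∎

**Lemma 11.** *For every cover of the benchmark, a survey satisfies*

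$$\mathbb E\,\mathtt{Gain}\ge\omega\sum_tg_t-\mathcal E,\qquad\mathcal E=3\sqrt{TC_\Sigma}+\frac{40\Lambda^3TC_{\max}}B+6B.$$

*Proof.* Consider a part $Q$ of the cover whose model has complexity $C$. If $G_Q(T)\ge40\Lambda^2C$, assign $Q$ to the type formed by that model and the $\Gamma$ with $40\Lambda^2\Gamma\le G_Q(T)<80\Lambda^2\Gamma$.

The unassigned parts have total advantage at most $\min\{T,40\Lambda^2C_\Sigma\}\le7\Lambda\sqrt{TC_\Sigma}$. Writing $s$ for the number of parts assigned to a type, we obtain

$$\sum_{\text{types}}sA\ge\frac12\Big(\sum_tg_t-7\Lambda\sqrt{TC_\Sigma}\Big),\qquad\sum_{\text{types}}\sqrt{sC}\le\sqrt{M\Lambda C_\Sigma}.$$

The second inequality is Cauchy–Schwarz. Now average Lemma 10 over the types with weights $1/(M\Lambda)$. Use its first bound when $s=0$. When $s\ge1$, use its second bound and $C\le C_{\max}$. ∎

### 7.3 Proof of Theorem 8

Let $R_j=\mathbb E\sum_{t=1}^T(\lambda_t(\mu_t^j)-c_t)$, summed over all rounds.

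Fix $j\ge1$. Condition on all labels, on the losses in rounds with labels below $j$, and on the internal randomness of the surveys below $j$. This determines every $\mu_t^{j-1}$. The losses in rounds labeled $j$ remain independent, with their original laws. So Lemma 11 applies to survey $j$. Taking expectations,

$$\mathbb E\sum_t\mathbf 1\{j_t=j\}\big(\lambda_t(\mu_t^{j-1})-\lambda_t(\mu_t^j)\big)\ge\omega\,\mathbb E\sum_t\mathbf 1\{j_t=j\}\big(\lambda_t(\mu_t^{j-1})-c_t\big)-\mathcal E.$$

The label $j_t$ is independent of $\mu_t^{j-1}$ and $\mu_t^j$. Hence $q_j(R_{j-1}-R_j)\ge\omega q_jR_{j-1}-\mathcal E$. Defining $q_0$ by the same formula as $q_j$, this reads

$$q_jR_j\le\frac{1-\omega}{1-\omega/2}\,q_{j-1}R_{j-1}+\mathcal E.$$

The coefficient lies in $(0,1-\omega/2]$. Also $(1-\omega/2)^J\le1/T$, so $q_0R_0\le\omega/2$. By induction, $q_jR_j\le2\mathcal E/\omega$ for all $j$.

The label $0$ has probability $(1-\omega/2)^J\le1/T$. The regret is therefore at most

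$$1+\sum_{j=1}^Jq_jR_j\le1+\frac{4\Lambda\mathcal E}{\omega^2}=O(M^2\Lambda^5\mathcal E).\qquad∎$$

## 8 Analysis: the base algorithms

It remains to supply models that fit. The base algorithms are standard. Every concentration bound below is a martingale bound, so it holds under the adaptive selection of rounds allowed in (3). We set $\delta=T^{-6}$.

### 8.1 Proof of Theorem 1

We use EXP4 (Auer et al., 2002) with implicit exploration (Neu, 2015).

**Lemma 12.** *Let $\Xi$ be a finite set of densities on $\mathcal A$, each bounded by $\kappa$. There is a base algorithm that, for each $\xi\in\Xi$, satisfies (3) with $c_t=\lambda_t(\xi)$ and $C=O(\kappa\log(T|\Xi|))$.*

*Proof.* Restart on blocks of lengths $1,2,4,\dots$. In a block of length $n$, let $\iota=\ln(|\Xi|/\delta)$ and $\theta=\sqrt{\iota/(\kappa n)}$. Maintain exponential weights $P_t$ on $\Xi$ with rate $\theta$, play from $\sigma_t=\sum_\xi P_t(\xi)\xi$, and use the estimates

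$$\hat\ell_t(\xi)=\frac{\xi(a_t)\ell_t(a_t)}{\sigma_t(a_t)+\kappa\theta}.$$

Let $I_t=\kappa\theta/(\sigma_t(a_t)+\kappa\theta)\in[0,1]$. Then $\mathbb E_tI_t\le\kappa\theta$. Also $\ell_t(a_t)-\langle P_t,\hat\ell_t\rangle\le I_t$ and $\theta\langle P_t,\hat\ell_t^2\rangle\le I_t$. The second-order bound for exponential weights gives, on every prefix of the block,

$$\sum_t\ell_t(a_t)\le\sum_t\hat\ell_t(\xi)+\frac{\ln|\Xi|}\theta+\frac32\sum_tI_t.$$

With $w=\theta\xi(a_t)\ell_t(a_t)/\sigma_t(a_t)$, we have $\theta\hat\ell_t(\xi)\le w/(1+w)\le\ln(1+w)$. Thus $\mathbb E_te^{\theta\hat\ell_t(\xi)}\le e^{\theta\lambda_t(\xi)}$. Similarly $\mathbb E_te^{I_t}\le e^{2\kappa\theta}$.

By Ville's inequality, with probability at least $1-2\delta$ the regret on every prefix is at most $\iota/\theta+3\kappa\theta n+\frac32\iota$. It is also at most $n$, hence at most $6\sqrt{\kappa n\iota}$. Summing over blocks proves the lemma. ∎

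For $k=0,\dots,\Lambda$, let $\Xi_k$ contain the uniform densities on boxes that have volume at least $2^{-k}$ and corners on the grid of mesh $1/(2dT^2)$. Pair each $\Xi_k$ with each partition of $\mathcal X$ into translates of one dyadic box with sides at least $1/T$. This gives at most $(\Lambda+1)^{p+1}$ models, with complexities $O(2^k\log T)$.

Fix a patchwork. We may assume $K_{\max}\le T$, so every $h_Q\ge1/T$. Round the support of each smoothed action outward to the grid. Each side grows by a factor of at most $1+1/(dT)$, so the distribution moves by at most $1/T$ in total variation. The rounded density lies in some $\Xi_k$ with $2^k\le2h_Q^{-d}$. Theorem 8, applied to the rounded patchwork, proves Theorem 1. ∎

### 8.2 Proof of Theorem 4(a)

A model is indexed by dyadic $r,h,\zeta\in[2^{-\Lambda},1]$ and a degree $m\le\Lambda$. Its cells are the dyadic context cubes of side $r$. In a cell $Q$, the base algorithm splits $\mathcal A$ into $K=h^{-d}$ closed cubes $A_k$ and runs ridge regression on each $Q\times A_k$.

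The feature vector $\phi$ is an $L^2$-orthonormal basis of the polynomials of degree at most $m$ on the unit cube, transported affinely to $Q\times A_k$. Let $n_k$ be the number of samples in this box, $V_k=I+\sum\phi\phi^\top$, and $\hat\theta_k=V_k^{-1}\sum\phi\,\ell_t(a_t)$. Let $\iota=O(\log T)$ be a deterministic upper bound on $\ln\det V_k+2\ln(K/\delta)$. The algorithm picks $k$ and $a\in A_k$ to minimize

$$\langle\hat\theta_k,\phi(x_t,a)\rangle-\beta_k\|\phi(x_t,a)\|_{V_k^{-1}},\qquad\beta_k=2+\sqrt\iota+\zeta\sqrt{n_k}.$$

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). First, for predictable features and conditionally $1$-sub-Gaussian noise $\varepsilon$, with probability at least $1-\delta'$, at all times

$$\Big\|\sum\phi\,\varepsilon\Big\|_{V^{-1}}^2\le\ln\det V+2\ln(1/\delta').$$

Second, $\sum_t\min\{1,\|\phi_t\|^2_{V_{t-1}^{-1}}\}\le2\ln\det V$.

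Suppose $m\ge\lceil\gamma\rceil+\lceil\alpha\rceil$ and $\zeta\ge L(r^\gamma+h^\alpha)$. On each box, $f=\langle\theta_k,\phi\rangle+e$ with $|e|\le\zeta$. Orthonormality gives $\|\theta_k\|_2\le2$. As in Zanette et al. (2020),

$$\Big\|\sum\phi\,e\Big\|_{V_k^{-1}}\le\Big(\sum e^2\Big)^{1/2}\le\zeta\sqrt{n_k}.$$

So, with probability at least $1-\delta$, we have $\|\hat\theta_k-\theta_k\|_{V_k}\le\beta_k$ for all $k$ at all times. Optimism then gives

$$f(x_t,a_t)-f^\star(x_t)\le2\zeta+2\beta_k\min\{1,\|\phi(x_t,a_t)\|_{V_k^{-1}}\}.$$

Over $n$ rounds, this sums to at most

$$2\zeta n+2\sum_k\big(2+\sqrt\iota+\zeta\sqrt{n_k}\big)\sqrt{2\iota n_k}\le5\sqrt\iota\,\zeta n+O(\iota\sqrt{Kn}).$$

By Azuma's inequality, passing to realized losses adds $O(\sqrt{n\log T})$ for all $n\le T$, with probability at least $1-\delta$. Hence the model fits $c_t=f^\star(x_t)+5\sqrt\iota\,\zeta$ on every cell, with $C=O(K\log^2T)$.

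To prove (1), round $r$ and $h$ down to dyadic values, and round $\max\{1/T,L(r^\gamma+h^\alpha)\}$ up to a dyadic $\zeta$. The claim is trivial if $r^{-p}h^{-d}>T$, if $5\sqrt\iota\,\zeta>1$, or if $\Lambda<\lceil\gamma\rceil+\lceil\alpha\rceil$. Otherwise apply Theorem 8 with $M=O(\Lambda^4)$, $C_\Sigma=\tilde O(r^{-p}h^{-d})$ and $C_{\max}=\tilde O(h^{-d})$.

For $L=1$, take $r^\gamma=h^\alpha=\epsilon$, where $\epsilon=\max\{T^{-1/(u+v+2)},B^{-1/(v+1)}\}$. Each term inside the infimum is then $O(T\epsilon)$. ∎

### 8.3 Proof of Theorem 7

Add models indexed by dyadic $1/r,L',C\le2^\Lambda$, a multiple $\alpha'\in[0,1]$ of $\Lambda^{-2}$, and a depth $j^\star\le\Lambda^2$. Their cells are the dyadic cubes of side $r$. The number of models remains polylogarithmic.

Let $\epsilon_j=L'2^{-j\alpha'}$. The base algorithm runs phases $j=0,\dots,j^\star$. Phase $j$ has an active set $\mathcal C_j$ of dyadic action cubes of side $2^{-j}$, starting from $\mathcal C_0=\{\mathcal A\}$. It plays each center $\lceil\epsilon_j^{-2}\ln(T/\delta)\rceil$ times and keeps the cubes whose empirical mean is within $5\epsilon_j$ of the smallest. Their children form $\mathcal C_{j+1}$. After the last phase, it plays the center of a kept cube forever.

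Put $\epsilon=\max\{T^{-1/(u+z+2)},B^{-1/(z+1)}\}$. For large $T$, some model has

$$2L\le L'\le4L,\qquad\alpha-\Lambda^{-2}\le\alpha'\le\alpha,\qquad\epsilon/2\le\epsilon_{j^\star}\le\epsilon,$$

with $r$ the largest dyadic number such that $2Lr^\gamma\le\epsilon_{j^\star}$. Then $2L2^{-j\alpha}\le\epsilon_j\le8L2^{-j\alpha}$ in every phase.

Fix a context $x_Q$ in the cell and write $f_Q=f(x_Q,\cdot)$. All mean losses in the cell are within $\epsilon_{j^\star}$ of $f_Q$. By Azuma's inequality, with probability at least $1-\delta$, every empirical mean in every phase $j$ is within $2\epsilon_j$ of $f_Q$ at the corresponding center.

On this event, a cube containing a minimizer of $f_Q$ is always kept, and every point of a kept cube is $11\epsilon_j$-optimal for $f_Q$. Thus every point covered by $\mathcal C_j$ is $22\epsilon_j$-optimal. The volume assumption gives

$$|\mathcal C_j|\le2^{jd}L(22\epsilon_j)^{v-z}=O(\epsilon^{-z}).$$

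A round in phase $j$ has regret at most $\min\{1,24\epsilon_j\}$. Among the first $n$ rounds, the number in phase $j$ is at most the geometric mean of $n$ and the phase length. So the phase contributes $O(\sqrt{n|\mathcal C_j|\log T})$. After the last phase, the regret per round is at most $13\epsilon$.

Pass to realized losses as in Section 8.2. The model then fits $c_t=f^\star(x_t)+\min\{1,13\epsilon\}$ on every cell, for some dyadic $C=\tilde O(\epsilon^{-z})$. There are $O(\epsilon^{-u})$ cells, so Theorem 8 gives regret

$$\tilde O\big(T\epsilon+\sqrt{T\epsilon^{-u-z}}+T\epsilon^{-z}/B+B\big)=\tilde O(T\epsilon+B).\qquad∎$$

## 9 Lower bounds

### 9.1 The constructions

All losses in this section are Bernoulli. Part (a) of the next lemma is the argument of Auer et al. (2002), repeated across contexts. Part (b) is the argument of Locatelli and Carpentier (2018) and Krishnamurthy et al. (2020).

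**Lemma 13.** *Let $N\ge2$ and $0<\Delta\le1/4$. Let $\psi_0,\dots,\psi_N:\mathcal A\to[0,1]$ be nonzero on disjoint sets. Fix any algorithm.*

*(a) Let the contexts be uniform on points $x^1,\dots,x^S$, and let $\Delta^2\le SN/(64T)$. For some $k_1,\dots,k_S\ge1$, under the means $\frac12-\Delta\psi_{k_j}$ at $x^j$, the expected total loss is at least $T(\frac12-\Delta)+\Delta T/8$.*

*(b) Suppose the expected total loss under the context-free mean $\lambda^0=\frac12-\frac\Delta2\psi_0$ is at most $T(\frac12-\frac\Delta2)+B$, and let $\Delta\le N/(64B)$. For some $k\ge1$, under the mean $\lambda^0-\Delta\psi_k$, it is at least $T(\frac12-\Delta)+\Delta T/8$.*

*Proof.* We use $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-x))\le4\Delta^2$ for $0\le x\le\Delta$.

(a) Draw the $k_j$ independently and uniformly. Fix $j$, and condition on the contexts and on the other indices. Let $n_j$ count the visits to $x^j$, and put $\bar n=\lceil T/S\rceil$ and $n=\min\{n_j,\bar n\}$. Let $T_k$ count the first $n$ visits on which $\psi_k(a_t)>0$.

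Compare $k_j=k$ with the instance whose mean at $x^j$ is $1/2$. Pinsker's inequality gives

$$\mathbb E_kT_k\le\mathbb E_0T_k+n\sqrt{2\Delta^2\,\mathbb E_0T_k}.\tag{7}$$

Our assumptions imply $\Delta^2\le N/(32\bar n)$. Averaging (7) over $k$ therefore gives at most $3n/4$. So these visits have expected excess loss at least $\Delta n/4$.

Finally, $n\ge n_j-n_j^2/(4\bar n)$ and $\mathbb En_j^2\le(T/S)(T/S+1)$. Hence $\mathbb En\ge T/(2S)$. Summing over $j$ proves (a).

(b) Now let $T_k$ count all rounds with $\psi_k(a_t)>0$. Under $\lambda^0$ we have $\sum_{k\ge1}\mathbb E_0T_k\le\min\{T,2B/\Delta\}$. For the $k$ with the smallest term, (7) with $n=T$ gives

$$\mathbb E_kT_k\le T/N+T\sqrt{4\Delta B/N}\le3T/4.$$

Every other round has excess loss at least $\Delta/2$. ∎

### 9.2 Proofs of the lower bounds

*Proof of Theorem 2.* Let $\psi_0$ be the indicator of $[\frac12,1]^d$. Let $\psi_1,\dots,\psi_N$ be the indicators of the $N=(4h)^{-d}$ half-open cubes of side $2h$ that tile $[0,\frac12)^d$.

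Apply Lemma 13(a) with one point in each context cube and the largest admissible $\Delta$. This gives $R(r,h)\ge\Omega(\min\{T,\sqrt{TSK}\})$.

Under $\lambda^0$, every class in the theorem has benchmark loss $\frac12-\frac\Delta2$ per round. So the regret on that instance is at most $B$. Lemma 13(b) gives $R(r,h)\ge\Omega(\min\{T,TK/B\})$. Finally, $R(r,h)\ge B$ by definition. ∎

*Proof of Theorem 4(b,c).* Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one at its center. Let $\psi_0$ be its copy on $[\frac12,1]^d$. For dyadic $h_0\le1/4$, let $\psi_1,\dots,\psi_N$ be its copies on the $N=(2h_0)^{-d}$ cubes of side $h_0$ in $[0,\frac12]^d$. Likewise, place bumps $\varphi_j$ on the context cubes of dyadic side $r_0$, with centers $x^j$.

Consider $f=\frac12-\Delta\sum_j\varphi_j(x)\psi_{k_j}(a)$, or one of the context-free means in Lemma 13(b) with $r_0=1$. A derivative of $f-\frac12$ of order $i$ in $x$ and $i'$ in $a$ is $O(\Delta r_0^{-i}h_0^{-i'})$.

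On a box with $r\le r_0$ and $h\le h_0$, expand $f$ to degree $\lceil\gamma\rceil-1$ in $x$ and then to degree $\lceil\alpha\rceil-1$ in $a$. The error is

$$O\big(\Delta(r/r_0)^\gamma+\Delta(h/h_0)^\alpha\big).$$

On every other box, the constant $1/2$ achieves this error. So $f\in\mathcal H(\gamma,\alpha,L)$ whenever $\Delta\le cL\min\{r_0^\gamma,h_0^\alpha\}$, for a small constant $c$.

For (b), put $\epsilon=\min\{1,(L^{u+v}/T)^{1/(u+v+2)}\}$ and choose $r_0^\gamma\asymp h_0^\alpha\asymp\epsilon/L$. Then $r_0^{-p}N=\Omega(T\epsilon^2)$. Lemma 13(a) applies with $\Delta$ a small constant multiple of $\epsilon$.

For (c), choose $h_0\asymp B^{-1/(\alpha+d)}$, and let $\Delta$ be a small constant multiple of $h_0^\alpha\asymp B^{-1/(v+1)}$. Then $\Delta\le N/(64B)$ and $\lambda^0\in\mathcal H(\gamma_0,\alpha_0,1)$. The alternatives lie in $\mathcal H(\gamma,\alpha,1)$, so Lemma 13(b) applies. ∎

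*Proof of Theorem 3.* As in Marinov and Zimmert (2021), the adversary withdraws a good action once the learner begins to identify it.

Use the $N$ action cubes from the proof of Theorem 2. Actions outside them have mean loss $1/2$. Each of the $SN$ pairs $e$ of a context cube and an action cube is independently *good* with probability $1/4$. A pair has mean loss $\frac12-\Delta$ while it is good and *live*, and $\frac12+\Delta$ otherwise. Here $\Delta=\min\{1/4,SN/(11000B)\}$.

All pairs start live. Let $Y_e$ be the likelihood ratio of mean $\frac12-\Delta$ to mean $\frac12+\Delta$, computed from the observations of $e$ made while it is live. The pair dies permanently once $Y_e\ge3/2$.

*The learner rarely plays these pairs.* The likelihood factorizes over pairs, so the posterior odds that $e$ is good are $Y_e/3$. A live pair is therefore good with posterior probability at most $1/3$. Hence every play of any pair has conditional mean loss at least $\frac12+\frac\Delta3$.

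Let $T_e$ count the plays of $e$. The learner's expected loss is at least $\frac T2+\frac\Delta3\sum_e\mathbb ET_e$. Some member of $\Pi_{1,1/4}$ has expected loss $T/2$. Thus $\sum_e\mathbb ET_e\le3B/\Delta$.

*Few good pairs die.* Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the history given that $e$ is good and given that it is not. Their likelihood ratio is the final value of $Y_e$. The function $\ln y-1+1/y$ is nonnegative, and it exceeds $1/14$ for $y\ge3/2$. Since $\mathbb E_1[1/Y_e]=1$,

$$\frac{\mathbb P_1[e\text{ dies}]}{14}\le\mathbb E_1\Big[\ln Y_e-1+\frac1{Y_e}\Big]=\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le16\Delta^2\,\mathbb E_1T_e.$$

The expected number of good pairs that die is therefore at most

$$224\Delta^2\sum_e\mathbb ET_e\le672\Delta B\le SN/16.$$

*A fixed policy benefits.* Before play begins, draw one action cube uniformly for each context cube. Use it if the pair is good, and otherwise use $\mathtt{Smooth}_h(\frac34,\dots,\frac34)$. This policy lies in $\Pi_{r,h}$.

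The current context is independent of which pairs are live. So the policy's expected loss per round is at most

$$\frac12-\frac\Delta4+\frac{2\Delta}{16}=\frac12-\frac\Delta8.$$

The learner's expected loss per round is at least $1/2$. By averaging, some fixed set of good pairs and some fixed policy give regret at least $\Delta T/8$. ∎

## 10 Conclusions

For benchmarks assembled from regions of the context space, the price of adaptivity against an oblivious adversary is set by the hardest single region. This determines the Pareto frontiers for smoothed regret and for Hölder classes. It also shows that the known impossibility results for continuous actions often disappear once contexts are present.

Several questions remain. Can a simpler algorithm remove the large logarithmic factors? Is the zooming bound of Theorem 7 Pareto optimal? More broadly, which policy classes without a product structure allow free adaptation to the bandwidth?
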